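# When Data Augmentation Never Increases Expected Test Error, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Call an estimator *safe* if adding correctly labeled points with arbitrary inputs never increases its expected test error, for any training set and any target in the model. We find the minimax rate of safe, possibly randomized, estimators in linear regression. We assume inputs and parameter in the unit ball, a known input covariance, and Gaussian noise of known level $\sigma\le1$. In the worst case over the dimension and the input distribution, the rate is $\Theta(n^{-2/3}+\sigma/\sqrt n)$, against $\Theta(1/n+\sigma/\sqrt n)$ without safety. With noiseless labels, therefore, no inductive bias is both safe and rate-optimal. The upper bound is attained in closed form. Given the input distribution, noiseless labels and polynomially bounded training sets, the rate $\tilde O(n^{-2/3})$ extends to every bounded class with worst-case Rademacher complexity $O(n^{-1/2})$.

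## 1 Introduction

Correctly labeled data can make a predictor worse. The paper *When Covariate-shifted Data Augmentation Increases Test Error And How to Fix It*, cited below as [A], demonstrates this for minimum norm interpolation. It traces the effect to inductive bias: the estimator minimizes the Euclidean norm, whereas test error is measured by the input covariance $\Sigma$. Its remedy, X-regularization, projects the original estimate onto the augmented constraints in the $\Sigma$-norm.

This diagnosis raises a basic question. Is there a *right* inductive bias, meaning one training procedure that generalizes optimally and is never hurt by correct data? The minimum Euclidean norm interpolant generalizes in any dimension but is unsafe. The minimum $\Sigma$-norm interpolant is safe without noise but has no dimension-free guarantee. X-regularization must be told which points are original, and it promises nothing about learning from the others.

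We answer the question for norm-bounded linear regression with known $\Sigma$, allowing nonlinear and randomized estimators. In the worst case over input distributions, with noise level $\sigma\le 1$, the rates are as follows.

| Requirement | Minimax test error |
|---|---|
| None | $\Theta(1/n+\sigma/\sqrt n)$ |
| Safe | $\Theta(n^{-2/3}+\sigma/\sqrt n)$ |
| Safe, without knowing the input distribution | $\Theta(1)$ |
| Safe also for targets of unbounded norm | $\Theta(1)$ |

The first row is classical and the second is our main result. Safety costs only a constant factor when $\sigma\gtrsim n^{-1/6}$. It costs a factor $n^{1/3}$ with noiseless labels, where extra data would seem most harmless. We also determine, up to a logarithm, the cost of allowing the error to grow by a factor $1+\eta$, for $\eta\le1$.

Section 4 gives the lower bound and Section 5 the matching estimator. Section 6 builds safe estimators for general classes, including norm-bounded networks and VC classes, when labels are noiseless and the input distribution is known.

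## 2 Related Work

**Harm from correct data.** The closest work is [A] and Raghunathan et al. (2020), which analyze particular estimators. Larsen et al. (2026) let an adversary insert correctly labeled points and study the worst-case error afterwards. We compare the error afterwards with the error before, target by target. Johny (2026) studies *insertion-stable* classifiers, whose error region can only shrink. That requirement is pointwise in the test input, whereas ours averages over a known test distribution.

**Monotone learning curves.** Mhammedi (2021), Nakkiran et al. (2021), Pestov (2022) and Bousquet et al. (2022) make the risk monotone in the number of i.i.d. samples. Their guarantees concern random training inputs from the test distribution and do not cover covariate-shifted augmentation.

**Techniques.** Our lower bound borrows the smooth prior of the van Trees inequality (Gill & Levit, 1995) and the coordinate-by-coordinate moves of Friedman & Linial (1993). Lemma 2 resembles the analysis of randomly pivoted Cholesky (Chen et al., 2022). Section 6 uses the Steiner point movement bound of Bubeck et al. (2020) and the Lipschitz encoder and decoder of Cohen et al. (2020).

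## 3 Setup

### 3.1 Safe estimators

Let $P$ be a distribution on the unit ball of $\mathbb R^d$, and let $\Sigma=\mathbb E_P[xx^\top]$. A *design* $X$ is a finite, possibly empty, multiset of points in that ball, also written as a matrix. Its labels are $y\sim\mathcal N(X\theta,\sigma^2I)$, where $|\theta|\le1$ and $\sigma\in[0,1]$ is known.

An estimator maps $(X,y)$ to a possibly random function $\hat g$. It may depend on $P$, which models unlimited unlabeled data as in [A]. Its test error, assumed finite, is
$$R(X,\theta)=\mathbb E\big[(\hat g(x)-x^\top\theta)^2\big].$$
The expectation is over $x\sim P$, the labels and the estimator's randomness. The design is held fixed.

**Definition.** An estimator is *$\eta$-safe* if $R(X',\theta)\le(1+\eta)R(X,\theta)$ for all designs $X\subseteq X'$ and all $|\theta|\le1$. It is *safe* if this holds with $\eta=0$.

Using multisets loses no generality. An order-dependent estimator that tolerates insertions at any position can shuffle its input first.

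### 3.2 The minimax rate

Write $\bar R_n=\sup_{|\theta|\le1}\mathbb E_{X\sim P^n}R(X,\theta)$ and
$$R^\star(n,\sigma,\eta)=\sup_{d,P}\ \inf_{\eta\text{-safe estimators}}\bar R_n .$$
Without the safety constraint this quantity has order $1/n+\sigma/\sqrt n$. The upper bound is attained by averaged stochastic gradient descent (Srebro et al., 2010), and Appendix A.2 recalls the lower bound. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *For all $n\ge1$ and $\sigma\in[0,1]$,*
$$c\Big(n^{-2/3}+\frac{\sigma}{\sqrt n}\Big)\le R^\star(n,\sigma,0)\le C\Big(n^{-2/3}+\frac{\sigma}{\sqrt n}\Big).$$
*For $\eta\in(0,1]$, let $r=\sigma/\sqrt n+\min\{n^{1/3},\eta^{-1/2}\}/n$. Then $cr\le R^\star(n,\sigma,\eta)\le Cr\log(2n)$.*

## 4 When Augmentation Must Increase Test Error

### 4.1 A simple problem

Take $k$ groups of $D$ inputs each, with $D$ very large:
$$x_{il}=(e_i+u_{il})/\sqrt2,\qquad i\in[k],\ l\in[D],\tag{1}$$
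where all the vectors $e_i,u_{il}$ are orthonormal. Let $P$ be uniform on these inputs. Each input has a group feature and a private feature.

Here is the intuition. Suppose the labels are constant within each group, and we add to one group a second batch whose labels differ by $s\approx n^{-1/2}$. Both batches can be correct, because private features can explain the difference. Either batch could have been the original, so an accurate estimator must on average shift its prediction by about $s$.

The data also fit a target whose group level lies $s\sqrt k$ away in the opposite direction. The shift costs that target about $s\cdot s\sqrt k/k$ more than it costs the central one. Safety therefore forces the central target's error to fall by this amount.

Repeating this in all $k$ groups shows that the initial error was at least about $\sqrt k/n$. The alternative is to ignore the group features, at cost $1/k$. The two costs balance at $k=n^{2/3}$.

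### 4.2 General statements

**Theorem 2.** *Let $1\le k\le n$ and $\eta\le1/k$, and let $P$ be uniform on (1), with $D$ large enough in terms of $n$. Every $\eta$-safe estimator satisfies*
$$\bar R_n\ge c\min\Big\{\frac{\sqrt k}{n},\frac1k\Big\}-\frac1n .$$
*This holds even if safety is required only on designs of at most $2n$ points from the support of $P$.*

The proof is in Appendix A.1. As a consequence, fix a constant $K$ and let $n$ be large. Any method with error at most $K/n$ for every $P$ has an instance on which correct data increase its error by a factor bounded away from one.

Both the unlabeled data and the norm bound are needed for any rate at all.

**Proposition 3.** *For every $n$, the following hold in large enough dimension.*

*(a) An estimator that does not depend on $P$ and is $\eta$-safe for every $P$ has $\bar R_n\ge1/(18(1+\eta))$ for some $P$.*

*(b) There is a $P$ for which every estimator that is safe for all $\theta\in\mathbb R^d$ has $\bar R_n\ge1/4$.*

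The proof is in Appendix A.3.

## 5 An Optimal Safe Estimator

### 5.1 A monotone correction to the bias

The bias of ridge regression, like that of minimum norm interpolation, has the form $|GT\theta|^2$. Here $G=\Sigma^{1/2}$, and $T$ decreases in the semidefinite order as data are added. The bias need not decrease, but one extra term repairs this.

**Lemma 1.** *For symmetric $G$ and any $\theta$, the function*
$$T\mapsto|GT\theta|^2+\|GTG\|_F\,\theta^\top T\theta$$
*is nondecreasing on positive semidefinite matrices.*

*Proof.* For $t>0$ let $W=[\sqrt t\,G,\ \theta/\sqrt t]$. Then
$$\|W^\top TW\|_F^2=t^2\|GTG\|_F^2+2|GT\theta|^2+t^{-2}(\theta^\top T\theta)^2 .$$
The left side is nondecreasing in $T$. The infimum of the right side over $t$ is twice the stated function. ∎

The correction depends on the unknown $\theta$. We supply it through independent noise whose variance is computed from the data.

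### 5.2 The estimator

Put $\tau=1+\sigma^2$ and
$$T=\tau(X^\top X+\tau I)^{-1},\qquad \hat\theta_{\rm ridge}=\tau^{-1}TX^\top y,$$
$$U=\sqrt{\frac{\det(XX^\top+\tau I)}{\det(XX^\top+I)}}\ \exp\Big(-\tfrac12y^\top(XX^\top+I)^{-1}y\Big),$$
with $U=1$ for the empty design.

Order the eigenvectors of $\Sigma$ by decreasing eigenvalue. For $0\le j\le\log_2d$, block $j$ consists of those with indices in $[2^j,2^{j+1})$. Let $\Pi_j$ project onto this block, and set
$$\Sigma_j=\Pi_j\Sigma,\qquad C_j=\Sigma_j^{1/2}T\Sigma_j^{1/2},\qquad B_j=5\|C_j\|_F+\frac{\sigma^2}{\tau}\operatorname{tr}C_j .$$
Call block $j$ *active* if $B_j\le2^{-j}$. Define
$$\bar\theta=\sum_{j\text{ active}}\Pi_j\hat\theta_{\rm ridge},$$
$$\nu=\sum_{j\text{ active}}\Big(4\|C_j\|_FU+\frac{\sigma^2}{\tau}\operatorname{tr}(\Sigma_jT^2)\Big)+\sum_{j\text{ inactive}}2^{-j}.$$
Fix $z$ with $z^\top\Sigma z=1$; the case $\Sigma=0$ is trivial. Using an independent uniform sign, output
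$$\hat\theta_{\rm safe}=\bar\theta\pm\sqrt\nu\,z.\tag{2}$$

**Theorem 4.** *The estimator (2) is safe, and $\bar R_n\le C(n^{-2/3}+\sigma/\sqrt n)$ for all $n\ge1$ simultaneously. When $\sigma=0$, it can be modified to interpolate every training set while keeping both properties.*

The proof is in Appendix B. The estimator uses $P$ only through $\Sigma$. The interpolating version applies the X-regularization of [A] to $\bar\theta$, so it fits every augmented point exactly.

## 6 Safe Estimators for General Models

Let $\mathcal F$ be any class of functions with values in $[-1,1]$. Labels are now noiseless and $P$ is known. We assume the usual measurability conditions, which hold automatically on countable domains.

For a labeled set $S$, let $V(S)$ be the set of members of $\mathcal F$ that fit it, and let $\delta(S)$ be the $L_2(P)$ diameter of $V(S)$. An estimator is *safe up to size $M$* if its error does not increase from $S$ to $S'$ whenever $S\subseteq S'$, $|S'|\le M$ and the target lies in $V(S')$.

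**Theorem 5.** *Suppose $\mathcal F$ contains an $\varepsilon$-net of size $N$ in $L_2(P)$. Let $2\le M\le\infty$ and*
$$\Gamma=\min\big\{\log 2N,\ \sqrt{\log 2N\,\log M}\big\}.$$
*There is a randomized estimator, safe up to size $M$, whose squared error is at most $C(\varepsilon^2+\Gamma\delta(S)^2)$ for every $S$ of size at most $M$ and every target in $V(S)$. For $\{\pm1\}$-valued classes, the same statement holds with the zero-one loss.*

The estimator follows a center of $V(S)$ that moves little as $V(S)$ shrinks. It adds just enough noise to pay for all possible future movement.

**Corollary 6.** *For each $2\le n\le M<\infty$, there are estimators, safe up to size $M$, with the following expected errors on $n$ i.i.d. samples.*

*(a) If the worst-case Rademacher complexity of $\mathcal F$ on $m$ points is at most $\sqrt{B/m}$ for all $m$, where $B\ge1$, the squared error is at most*
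$$CBn^{-2/3}(\log n)^2(\log M)^{1/3}.$$

*(b) If $\mathcal F$ is binary with VC dimension $v\ge1$, the zero-one error is at most*
$$C(v\log n)^{3/2}\sqrt{\log M}\,/\,n.$$

The proofs are in Appendix C. Part (a) covers bounded-output ReLU networks of fixed depth with bounded inputs and Frobenius norms (Golowich et al., 2018). For $M\ge2n$, Theorem 2 shows that its exponent cannot be improved in general.

## 7 Discussion

**Knowing which data are original.** X-regularization escapes Theorem 2 because it treats the original sample differently. If a procedure must also learn from the extra data and be safe as those data grow, the theorem applies again, with an empty original sample.

**Limitations.** Our estimators are randomized, and their safety concerns expected error. When $\sigma>0$, the statistic $U$ can be very variable, so we make no high-probability claim. The lower bound is a worst case over $P$, and particular distributions can be easier. The estimators of Section 6 are not claimed to be efficient, and we do not know whether the power $v^{3/2}$ is optimal.

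**Conclusion.** In norm-bounded linear regression with little noise, a better inductive bias cannot remove all harm from correct data while keeping the minimax rate. Given the covariance, the harm can be removed, and the best possible rate becomes $n^{-2/3}+\sigma/\sqrt n$.

## A Lower Bounds

Norms and inner products of functions are those of $L_2(P)$. A *labeled set* $S$ is a design together with its mean labels. It determines the law of $\hat g$, even when $\sigma>0$. Write $g_S=\mathbb E\hat g$ and
$$R_S(h)=\mathbb E\|\hat g-h\|^2=\mathbb E\|\hat g\|^2-2\langle g_S,h\rangle+\|h\|^2.\tag{3}$$
This is the test error whenever the target $h$ agrees with $S$.

### A.1 Proof of Theorem 2

On the inputs (1), the function $h(x_{il})=a_i+b_{il}$ has parameter $\sqrt2(a,b)$. It is therefore an admissible target if $|(a,b)|\le1/\sqrt2$. Put
$$s=\frac1{10\sqrt n},\qquad L=2\big\lfloor\sqrt{n/k}\big\rfloor,\qquad Q=4\bar R_n+2s^2 .$$
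Note that $\sqrt{n/k}\le L\le2\sqrt{n/k}$.

**Step 1: batches.** Draw $(N_1,\dots,N_k)$ from the uniform multinomial distribution with total $n$. For each $i\in[k]$ and $j\in\{0,\dots,L\}$, draw a batch of $N_i$ independent uniform points of group $i$, and give them mean label $sj$.

For $J\in\{0,\frac12,1,\dots,L\}^k$, let $S(J)$ contain the following points of group $i$. If $J_i$ is an integer, it contains batch $J_i$. Otherwise it contains both batches $J_i\pm\frac12$.

For each fixed integer vector $J$, the set $S(J)$ is an i.i.d. sample of size $n$ for the admissible target $h_J$ given by $a=sJ$, $b=0$. For large $D$, all $(L+1)n$ points are distinct with probability at least $1/2$. Condition on this event from now on. Then $\mathbb ER_{S(J)}(h_J)\le2\bar R_n$ for every integer vector $J$.

**Step 2: a chain of augmentations.** Let $\pi_j=\min(j,L-j)^2/Z$ be a probability distribution on $\{0,\dots,L\}$. Its normalizer is $Z=L^3/12+L/6$. Independently of each other and of the batches, draw:

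- a vector $J^0$ with i.i.d. coordinates from $\pi$;
- uniform signs $\xi_1,\dots,\xi_k$;
- a uniform ordering $i_1,\dots,i_k$ of the groups.

Obtain $J^t$ from $J^{t-1}$ by adding $\xi_{i_t}/2$ to coordinate $i_t$. This stays in range because $\pi_0=\pi_L=0$. The sets $S_t=S(J^t)$ increase with $t$ and have at most $2n$ points. Write $R_t=R_{S_t}$, $g_t=g_{S_t}$ and $\Delta_t=g_t-g_{t-1}$.

Define $h$ by taking $a=sJ^k$. In each group, let $b=-s/2$ on the lower batch of $S_k$, $b=s/2$ on the upper batch, and $b=0$ elsewhere. Then $h$ agrees with every $S_t$, and its mean on group $i$ is $sJ_i^k$. Its coefficients have norm at most
$$sL\sqrt k+\tfrac s2\sqrt{2n}<0.28.$$
Since $|h-h_{J^0}|\le s$ pointwise, we have $R_0(h)\le2R_0(h_{J^0})+2s^2$. Safety and $\eta\le1$ now give
$$\mathbb ER_0(h)\le Q,\qquad\mathbb ER_t(h)\le2Q.\tag{4}$$

**Step 3: safety limits movement.** Let $I_t$ be the indicator of the event $N_{i_t}\le2n/k$. By Markov's inequality, $\mathbb EI_t\ge1/2$. Let $w_t$ equal $-I_t\xi_{i_t}s\sqrt k$ on the points of group $i_t$ outside $S_t$, and zero everywhere else.

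The function $w_t$ can be represented by one group coefficient and $2N_{i_t}$ private coefficients that cancel it on $S_t$. These have norm at most
$$I_t\,s\sqrt{k(1+2N_{i_t})}\le s\sqrt{5n}<0.23.$$
So $h+w_t$ is admissible and agrees with $S_t$. Also $\|w_t\|\le s$.

Apply safety to the target $h+w_t$ and use (3):
$$R_t(h)-R_{t-1}(h)-2\langle\Delta_t,w_t\rangle\le\eta R_{t-1}(h+w_t)\le\eta\big(2R_{t-1}(h)+2s^2\big).$$
By (4), the right side has expectation at most $5\eta Q$. Summing over $t$ and using $\eta k\le1$ gives
$$-2\sum_{t=1}^k\mathbb E\langle\Delta_t,w_t\rangle\le6Q.\tag{5}$$

**Step 4: accuracy forces movement.** Fix $t$ and write $i=i_t$. Let $m^-$ and $m^+$ be the means of $g_{t-1}$ and $g_t$ on group $i$, and put $\epsilon=m^+-sJ_i^t$.

The sign $\xi_i$ is independent of the batches, the ordering and $J^{t-1}$. Hence
$$\mathbb E[I_t\xi_im^-]=0,\qquad\mathbb E[I_t\xi_i\,sJ_i^t]=\tfrac s2\,\mathbb EI_t\ge\tfrac s4 .$$

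Given the batches, the ordering and $J^t$, both $I_t$ and $\epsilon$ are fixed. The conditional mean of $\xi_i$ is $\phi(J_i^t)$, where
$$\phi(j+\tfrac12)=\frac{\pi_j-\pi_{j+1}}{\pi_j+\pi_{j+1}}.$$
Moreover,
$$\mathbb E\phi(J_i^t)^2=\sum_{j=0}^{L-1}\frac{(\pi_j-\pi_{j+1})^2}{2(\pi_j+\pi_{j+1})}\le\sum_{j=0}^{L-1}\big(\sqrt{\pi_j}-\sqrt{\pi_{j+1}}\big)^2=\frac LZ\le\frac{12}{L^2}.$$

Given only the batches and $J^t$, the index $i$ is uniform among the $t$ groups that have moved. On each such group $i'$, the mean of $h$ is $sJ^t_{i'}$. Jensen's inequality and (4) therefore give
$$\mathbb E\epsilon^2\le\frac kt\,\mathbb E\|g_t-h\|^2\le\frac{2kQ}t .$$
By Cauchy–Schwarz,
$$\mathbb E[I_t\xi_i(m^+-m^-)]\ge\frac s4-\frac1L\sqrt{\frac{24kQ}t}.\tag{6}$$

**Step 5: conclusion.** Let $\chi_t$ be the indicator of the points of $S_t$ in group $i_t$. Then
$$-2\langle\Delta_t,w_t\rangle=2s\sqrt k\,I_t\xi_{i_t}\Big(\frac{m^+-m^-}k-\langle\Delta_t,\chi_t\rangle\Big).$$
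By (4), $\mathbb E\|\Delta_t\|\le3\sqrt Q$. For large $D$, we have $\|\chi_t\|\le\sqrt{2n/(kD)}\le1/(3kL)$.

Sum (6) over $t$, using $\sum_{t\le k}\sqrt{k/t}\le2k$, and compare with (5):
$$6Q\ge2s\sqrt k\Big(\frac s4-\frac{11\sqrt Q}L\Big).$$
If $11\sqrt Q/L\le s/8$, this gives $Q\ge s^2\sqrt k/24$. Otherwise $Q\ge(sL/88)^2\ge s^2n/(88^2k)$. Substituting $s^2=1/(100n)$ and the definition of $Q$ proves the theorem. ∎

### A.2 The lower bounds in Theorem 1

We first recall the unconstrained bound. Let $P$ be uniform on $d=\lceil\min\{2n,\sqrt n/\sigma\}\rceil$ orthonormal vectors, and let the coordinates of $\theta$ be independent uniform signs times $d^{-1/2}$.

If $d=2n$, each coordinate is unobserved with probability at least $1/2$. Otherwise, flipping a coordinate changes the law of the sample by Kullback–Leibler divergence $2n/(d\sigma)^2\le2$. In either case, every test of that sign errs with probability at least $c$. Hence
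$$R^\star\ge c/d\ge c'(1/n+\sigma/\sqrt n).$$

Now apply Theorem 2 with $k=\lfloor\min\{n^{2/3},1/\eta\}\rfloor$, where $1/0=\infty$. Since $\sqrt k/n\le1/k$, it gives
$$R^\star+1/n\ge c\min\{n^{1/3},\eta^{-1/2}\}/n.$$
The first bound absorbs the term $1/n$, and the two together prove the claim. ∎

### A.3 Proof of Proposition 3

(a) Take orthonormal vectors $v_a,v'_b,u_{ab}$ for $a,b\in[4n]$, and let $x_{ab}=(v_a+v'_b+u_{ab})/\sqrt3$. Choose $(a,b)$ uniformly. Let $S$ consist of $n$ uniform draws from row $a$, with mean label $1/3$. Let $S'$ consist of $n$ uniform draws from column $b$, with mean label $-1/3$.

With probability at least $1/2$, neither set contains $x_{ab}$. On this event, both unit vectors $\theta^\pm=(v_a-v'_b\pm u_{ab})/\sqrt3$ agree with $S\cup S'$, and they take the values $\pm1/3$ at $x_{ab}$. Under the point mass at $x_{ab}$, their test errors on $S\cup S'$ therefore sum to at least $2/9$. Safety for that point mass gives
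$$\tfrac29\le(1+\eta)\Big(\mathbb E\big(\hat g_S(x_{ab})-\tfrac13\big)^2+\mathbb E\big(\hat g_{S'}(x_{ab})+\tfrac13\big)^2\Big).$$
Average over $a,b,S,S'$. The two terms become i.i.d. test errors for a row distribution and a column distribution, with targets $v_a/\sqrt3$ and $-v'_b/\sqrt3$. Thus $1/9\le2(1+\eta)\sup_P\bar R_n$.

(b) Use (1) with $k=1$ and $D=2n$. The constant functions $h=\pm1/\sqrt2$ are admissible. Given a sample $S$, let $w$ be the indicator of the unseen points, which have mass at least $1/2$.

For every real $t$, the function $h+tw$ is linear in the input and agrees with $S$. By (3), the difference $R_S(h+tw)-R_\emptyset(h+tw)$ is affine in $t$. Safety makes it nonpositive, so $\langle g_S,w\rangle=\langle g_\emptyset,w\rangle$.

The mean of $g_S$ on the unseen points is therefore the same for both signs of $h$. The average of the two errors is at least $\frac12\cdot\frac12$. ∎

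## B Upper Bounds for Linear Regression

### B.1 Decay of the correction

**Lemma 2.** *Let $G\succeq0$ have rank at most $k$, with $G^2\preceq\Sigma$. For $q\ge2$ and $X\sim P^n$, the Schatten $q$-norm satisfies*
$$\mathbb E\|GTG\|_q\le q(1+\tau)k^{1/q}/n.$$

*Proof.* By the Sherman–Morrison formula, adding a point $x$ replaces $T$ by
$$T'=T-\frac{Txx^\top T}{\tau+x^\top Tx}\preceq T-\frac{Txx^\top T}{1+\tau}.$$
Let $A=GTG$ and $A'=GT'G$. Then $0\preceq A'\preceq A$. Since $\Sigma\succeq G^2$, also $\mathbb E_xA'\preceq A-A^2/(1+\tau)$.

If $e$ is a unit eigenvector of $A'$ with eigenvalue $\gamma$, Jensen's inequality gives $e^\top A^{q-1}e\ge(e^\top Ae)^{q-1}\ge\gamma^{q-1}$. Hence $\operatorname{tr}(A'^q)\le\operatorname{tr}(A^{q-1}A')$.

Put $a=\|A\|_q$ and $\kappa=(1+\tau)k^{1/q}$. By the power mean inequality,
$$\mathbb E_x\operatorname{tr}(A'^q)\le a^q-\frac{\operatorname{tr}(A^{q+1})}{1+\tau}\le a^q\Big(1-\frac a\kappa\Big).$$
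Concavity of the $q$-th root gives $\mathbb E_x\|A'\|_q\le a-a^2/(q\kappa)$.

So the expected norm $m_t$ after $t$ samples satisfies $m_{t+1}\le m_t-m_t^2/(q\kappa)$. As long as it is positive, $1/m_{t+1}\ge1/m_t+1/(q\kappa)$. The lemma follows. ∎

Taking $q=2$ and using $\operatorname{tr}A\le\sqrt k\|A\|_F$ and $1\le\tau\le2$, we obtain
$$\mathbb E\|GTG\|_F\le\frac{6\sqrt k}n,\qquad\frac{\sigma^2}\tau\,\mathbb E\operatorname{tr}(GTG)\le\frac{4\sigma^2k}n.\tag{7}$$

### B.2 Proof of Theorem 4

**The test error.** Let $p=\theta^\top(I-T)\theta$. This lies in $[0,1]$ and is nondecreasing as data are added. Convolving two Gaussian densities gives
$$\mathbb EU=\exp\Big(-\tfrac12\theta^\top X^\top(XX^\top+\tau I)^{-1}X\theta\Big)=e^{-p/2}.$$

The ridge estimate has mean $(I-T)\theta$ and covariance $\sigma^2T(I-T)/\tau$. The blocks are $\Sigma$-orthogonal, and whether a block is active depends only on $X$. Therefore $R(X,\theta)=\sum_jR_j$, where
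$$R_j=\begin{cases}|\Sigma_j^{1/2}T\theta|^2+4\|C_j\|_Fe^{-p/2}+\frac{\sigma^2}\tau\operatorname{tr}C_j&\text{if }j\text{ is active},\\[2pt]\theta^\top\Sigma_j\theta+2^{-j}&\text{otherwise}.\end{cases}$$

For an active block, $|\Sigma_j^{1/2}T\theta|^2\le\|C_j\|_{\rm op}\,\theta^\top T\theta\le\|C_j\|_F$, so $R_j\le B_j\le2^{-j}$. For an inactive block, $\operatorname{tr}\Sigma\le1$ implies $\|\Sigma_j\|_{\rm op}\le2^{-j}$, so $2^{-j}\le R_j\le2^{1-j}$.

**Safety.** Adding data decreases $T$, and hence $B_j$, so active blocks stay active. An inactive block has constant $R_j$, and by the bounds above, activation cannot increase it. For an active block, write
$$R_j=\Big[|\Sigma_j^{1/2}T\theta|^2+\|C_j\|_F\,\theta^\top T\theta\Big]+\|C_j\|_F\Big[4e^{-p/2}+p-|\theta|^2\Big]+\frac{\sigma^2}\tau\operatorname{tr}C_j .$$
The first bracket does not increase, by Lemma 1. The second bracket is positive and decreasing in $p\in[0,1]$, because $2e^{-1/2}>1$. Neither $\|C_j\|_F$ nor $\operatorname{tr}C_j$ increases. Thus no $R_j$ increases.

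**Rate.** In both cases $R_j\le2\min\{B_j,2^{-j}\}$. By (7),
$$\bar R_n\le2\sum_{j\ge0}\min\Big\{\frac{30\cdot2^{j/2}+4\sigma^22^j}n,\ 2^{-j}\Big\}.$$
Split the sum at $2^j=K$, where $K=\min\{n^{2/3},\sqrt n/\sigma\}$. Summing the geometric series gives
$$\bar R_n\le C\Big(\frac{\sqrt K}n+\frac{\sigma^2K}n+\frac1K\Big)\le C'\Big(n^{-2/3}+\frac\sigma{\sqrt n}\Big).$$

**Interpolation.** Let $\sigma=0$, and write $|u|_\Sigma^2=u^\top\Sigma u$. Let $\tilde\theta$ minimize $|u-\bar\theta|_\Sigma$ subject to $Xu=y$. The optimality condition shows that for every $\theta$ with $X\theta=y$,
$$|\bar\theta-\theta|_\Sigma^2=|\bar\theta-\tilde\theta|_\Sigma^2+|\tilde\theta-\theta|_\Sigma^2 .$$

If some $z'\in\operatorname{Null}(X)$ has $|z'|_\Sigma=1$, output
$$\tilde\theta\pm\big(\nu+|\bar\theta-\tilde\theta|_\Sigma^2\big)^{1/2}z'.$$
This interpolates and has the same test error as (2). If there is no such $z'$, output $\tilde\theta$. The error is then zero on $X$ and on every larger design. ∎

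### B.3 The upper bound for $\eta>0$

Use a single block, always active, consisting of the top $k=\lceil\min\{n,\sqrt n/\sigma\}\rceil$ eigenvectors, or all of them if $d<k$. Estimate zero in the other directions. Let $G$ be the square root of the block's covariance, and let $\mu=\|GTG\|_{\rm op}$. In $\nu$, replace $4\|GTG\|_FU$ by $4\mu U/\sqrt\eta$. With $b=GT\theta$,
$$R(X,\theta)=\theta^\top(\Sigma-G^2)\theta+|b|^2+\frac{4\mu}{\sqrt\eta}e^{-p/2}+\frac{\sigma^2}\tau\operatorname{tr}(GTG).$$

Let primes refer to a larger design, and put $u=\sqrt{p'-p}$. Cauchy–Schwarz, applied to the forms $T'$ and $T-T'$, gives $|b'|^2\le\mu$ and $|b-b'|^2\le\mu u^2$. Therefore
$$|b'|^2-|b|^2\le2|b'||b-b'|\le2\mu u.$$
The third term of $R$ falls by at least $\mu u^2/\sqrt\eta$, and the fourth does not rise. The total increase is at most
$$\mu\big(2u-u^2/\sqrt\eta\big)\le\mu\sqrt\eta\le\eta R(X,\theta).$$
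So the estimator is $\eta$-safe.

Lemma 2 with $q=2+\log n$ gives $\mathbb E\mu\le C\log(2n)/n$. Together with (7),
$$\bar R_n\le\frac1k+\frac{C\log(2n)}{n\sqrt\eta}+\frac{4\sigma^2k}n .$$
Taking the better of this estimator and (2) completes the proof of Theorem 1. ∎

## C General Models

### C.1 Proof of Theorem 5

All labeled sets below have $V(S)\ne\emptyset$ and size at most $M$.

**Encoding.** We follow Cohen et al. (2020). The Johnson–Lindenstrauss lemma gives a $1$-Lipschitz injection $J$ from the net into $\mathbb R^k$, with $k\le C\log2N$, whose inverse is $2$-Lipschitz. By Kirszbraun's theorem, Lipschitz maps between subsets of Hilbert spaces extend with the same constant.

We thus obtain a $1$-Lipschitz map $J:L_2(P)\to\mathbb R^k$ and a $2$-Lipschitz map $\Psi:\mathbb R^k\to L_2(P)$. Since $\Psi J$ fixes the net, $\|\Psi Jh-h\|\le3\varepsilon$ for all $h\in\mathcal F$.

**A slowly moving center.** For a compact convex $K\subset\mathbb R^k$ with support function $H_K$, let $\operatorname{st}(K)=\mathbb E[ZH_K(Z)]$, where $Z\sim\mathcal N(0,I_k)$. This is the Steiner point. Gaussian integration by parts gives $\operatorname{st}(K)=\mathbb E\nabla H_K(Z)\in K$.

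Let $K(S)$ be the closed convex hull of $J(V(S))$, and put $f_S=\Psi(\operatorname{st}K(S))$. Then
$$\|f_S-h\|\le2\delta(S)+3\varepsilon\qquad\text{for }h\in V(S).\tag{8}$$
For any strictly increasing chain $S=S_0\subset\dots\subset S_m$, we claim that
$$\sum_{t=1}^m\|f_{S_t}-f_{S_{t-1}}\|\le C\Gamma\delta(S).\tag{9}$$

This is the bound of Bubeck et al. (2020), and we include a proof. Put $\delta=\delta(S)$ and $D_t=H_{K(S_{t-1})}(Z)-H_{K(S_t)}(Z)$. Then $D_t\ge0$ and $\sum_tD_t\le\delta|Z|$. At step $t$ the Steiner point moves by $|\mathbb E[ZD_t]|$, so its total movement is at most $\delta\,\mathbb E|Z|^2=\delta k$.

If $M<\infty$, take $\beta=2\sqrt{\log M}$. For a unit vector $e$ we have $\mathbb E(e^\top Z-\beta)_+^2\le\exp(-\beta^2/2)=M^{-2}$. Hence
$$\mathbb E[e^\top Z\,D_t]\le\beta\,\mathbb ED_t+\delta\,\mathbb E\big[|Z|(e^\top Z-\beta)_+\big]\le\beta\,\mathbb ED_t+\frac{\delta\sqrt k}M .$$
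Since $m\le M$, the total movement is also at most $\delta\sqrt k(\beta+1)$. Applying $\Psi$ proves (9).

**Paying for future movement.** Let $\ell_S(h)=\|f_S-h\|^2$ and define
$$\Phi(S)=\sup\sum_{t=1}^m\big[\ell_{S_t}(h_t)-\ell_{S_{t-1}}(h_t)\big].$$
The supremum is over all finite strictly increasing chains starting at $S$ and all choices of $h_t\in V(S_t)$. The case $m=0$ is allowed, so $\Phi\ge0$. Prepending one step to a chain shows that
$$\ell_{S'}(h)+\Phi(S')\le\ell_S(h)+\Phi(S)\qquad\text{for }S\subseteq S',\ h\in V(S').\tag{10}$$

To bound $\Phi$, replace every $h_t$ by $h_m$, which lies in all the sets $V(S_t)$. This changes the $t$-th term by at most $2\delta(S)\|f_{S_t}-f_{S_{t-1}}\|$. The new sum telescopes and is at most $\ell_{S_m}(h_m)$. By (8) and (9),
$$\ell_S(h)+\Phi(S)\le C\big(\varepsilon^2+\Gamma\delta(S)^2\big).\tag{11}$$

Output $f_S\pm\sqrt{\Phi(S)}$ with a uniform sign. Its error is $\ell_S(h)+\Phi(S)$, so (10) and (11) prove the theorem for squared loss.

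**Zero-one loss.** A randomized classifier with mean $g$ has error $(1-\langle g,h\rangle)/2$. Let $g_S$ be $2f_S$ clipped to $[-1,1]$, and let $e_S(h)$ be its error. Wherever $|f_S-h|\le1/2$ we have $g_S=h$. Thus, by (8),
$$e_S(h)\le b(S):=4(2\delta(S)+3\varepsilon)^2.$$

If $b(S)>1/4$, predict by a fair coin. The remaining labeled sets are closed under augmentation. On them, redefine $\ell_S(h)=\varphi(e_S(h))$ with $\varphi(u)=-\log(1-2u)$, and define $\Phi$ as before. Inequality (10) still holds.

On $[0,1/4]$ we have $\varphi(u)\le4u$, $\varphi'\le4$ and $\varphi''\le16$. Write $\Delta=g_{S_t}-g_{S_{t-1}}$. Then
$$\ell_{S_t}(h)-\ell_{S_{t-1}}(h)=-\tfrac12\langle\Delta,h\rangle\int_0^1\varphi'\big((1-u)e_{S_{t-1}}(h)+u\,e_{S_t}(h)\big)\,du .$$
Changing $h$ within $V(S_t)$ changes the prefactor by at most $\delta(S)\|\Delta\|/2$, and the argument of $\varphi'$ by at most $\delta(S)/2$. The prefactor itself is at most $\|\Delta\|/2$ in absolute value. So the whole expression changes by at most
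$$6\delta(S)\|\Delta\|\le12\delta(S)\|f_{S_t}-f_{S_{t-1}}\|.$$
The same telescoping argument therefore proves (11).

Output the randomized classifier with mean $\exp(-\Phi(S))\,g_S$. Its error is
$$\tfrac12\big(1-\exp(-\ell_S(h)-\Phi(S))\big).$$
This does not increase under augmentation, by (10), and it is at most the coin's error $1/2$. It is also at most $(\ell_S(h)+\Phi(S))/2$, which (11) bounds. When the coin is used, the error is $1/2<2b(S)$, which satisfies the claimed bound as well. ∎

### C.2 Proof of Corollary 6

(a) Take a finite $\varepsilon$-separated subset of $\mathcal F$, of size $N$. By the central limit theorem, the normalized Rademacher process on it converges to the Gaussian process with covariance $\langle f,g\rangle$. The expected maximum of that process is therefore at most $\sqrt B$. Sudakov's inequality gives $\log N\le CB/\varepsilon^2$, so $\mathcal F$ contains an $\varepsilon$-net of this size.

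Theorem 1 of Srebro et al. (2010), applied to squared loss, gives the following. With probability at least $1-1/n$, every member of $\mathcal F$ with zero training error has test error at most $CB(\log n)^3/n$. Hence $\mathbb E\delta(S)^2\le CB(\log n)^3/n$.

For $\varepsilon\le1$, Theorem 5 now bounds the expected error by
$$C\Big(\varepsilon^2+\frac{B^{3/2}(\log n)^3\sqrt{\log M}}{\varepsilon n}\Big).$$
Choose $\varepsilon^2=Bn^{-2/3}(\log n)^2(\log M)^{1/3}$. If this exceeds one, use the zero predictor, which is safe and has error at most one.

(b) Take $\varepsilon=n^{-1/2}$. Then $\log2N\le Cv\log n$ (Haussler, 1995). With probability at least $1-1/n$, every consistent classifier has error at most $Cv\log n/n$ (Blumer et al., 1989). Hence $\mathbb E\delta(S)^2\le Cv\log n/n$, and Theorem 5 gives the claim. ∎
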